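# ON GLOBAL UNIQUE SOLVABILITY UNDER POSITIVE FACE JACOBIANS AND A SINGLE RATIO CONDITION

Claude

*Autonomous unpublished manuscript*

Megiddo and Kojima proved that a differentiable complementarity problem is globally uniquely solvable (GUS) if all $n2^{n-1}$ ratios of adjacent principal minors of its Jacobian matrix are bounded below by a positive constant.

It is shown that, when the Jacobian of each principal subfunction is positive on its own face of the orthant, one ratio inequality at each point is enough. It is the inequality belonging to the support of the point and to a largest coordinate. The constant may be replaced by any positive continuous function of the norm with divergent integral, and the other minors may be negative. The result follows from a derivative-free characterization of the continuous mappings all of whose principal subproblems are GUS.

Examples show that neither the choice of the coordinate nor the divergence of the integral can be given up. In dimension at least two, the exact growth that can be allowed in the upper bound of Cottle's condition is determined.

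## 1. Introduction

Let $f:\mathbf R^n_+\to\mathbf R^n$ be a continuous mapping on the nonnegative orthant, and let $N=\{1,\dots,n\}$. Our subject is the following problem.

**Problem 1.1** (The complementarity problem, CP). Given $q\in\mathbf R^n$, find $x\ge0$ with $f(x)+q\ge0$ and $x\cdot(f(x)+q)=0$.

**Definition 1.2.** The CP of $f$ is *globally uniquely solvable* (GUS) if it has exactly one solution for each $q$.

The affine case was settled by Samelson, Thrall and Wesler [19].

**Theorem 1.3** (The linear case). *The CP of $f(x)=Ax+b$ is GUS exactly when every principal minor of $A$ is positive.*

For differentiable $f$, let $J_S(x)$ be the principal minor of the Jacobian matrix at $x$ indexed by $S\subset N$, with $J_\emptyset=1$. Cottle [2] assumed that these minors stay between two positive constants. Karamardian [6] assumed strong monotonicity, and Moré [13] the uniform P-property. For differentiable mappings all three conditions are contained in a theorem of Megiddo and Kojima [12, Theorem 3.4].

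**Theorem 1.4** (Megiddo and Kojima's condition). *Let $f$ be differentiable, and suppose that for some $\epsilon>0$*

$$J_S(x)\ge\epsilon J_{S\setminus\{i\}}(x)\qquad(x\in\mathbf R^n_+,\ i\in S\subset N).\tag{1.1}$$

*Then the CP of $f$ is GUS.*

Condition (1.1) consists of $n2^{n-1}$ inequalities at each point, which [12, Remark 3.5] reduces to $2^n-1$. In either form it makes every principal minor positive everywhere. The known necessary condition is much weaker: $J_S(x)\ge0$ when $x$ vanishes outside $S$ [12, Theorem 4.1].

We show that most of (1.1) can be discarded. Throughout, $\|\cdot\|$ is the maximum norm, and the *support* of $x\ge0$ is $\{i:x_i>0\}$. A *divergent weight* is a continuous function $\omega:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\omega=\infty$, such as $\epsilon$ or $\epsilon/(1+t)$.

**Theorem 1.5** (The largest-coordinate condition). *Let $f$ be differentiable and let $\omega$ be a divergent weight. Suppose that for every nonempty $S\subset N$:*

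(i) *$J_S(x)>0$ for all $x\ge0$ that vanish outside $S$.*

(ii) *For every $x\ge0$ with support $S$ there is an index $i$ such that $x_i=\|x\|$ and*

$$J_S(x)\ge\omega(\|x\|)\,J_{S\setminus\{i\}}(x).\tag{1.2}$$

*Then the CP of $f$ is GUS.*

Clearly (1.1) implies (i) and (ii). At an interior point of the orthant only two inequalities remain: the determinant is positive, and one minor of order $n-1$ is not too large in comparison with it. All proper principal minors may be unbounded in both directions (Example 6.1). If, on the other hand, we drop from (1.1) only the inequalities in which $x_i$ is the strictly largest coordinate, the conclusion fails (Example 6.2).

The closest other work known to us is of three kinds. First, Kojima and Saigal [9, 10] and Kolstad and Mathiesen [11] derive uniqueness from signs of Jacobians together with a separate hypothesis on the boundary or at infinity. The recent existence theorems of Arefizadeh and Nedić [1] likewise assume norm-coercivity, and Gowda [5] treats polynomial mappings under a hypothesis on the leading term. In Theorem 1.5 coercivity is part of the conclusion. Second, the ratio condition of Fujisawa and Kuh [4] for nonlinear equations, generalized in [17], controls a whole chain of minors. Third, Hadamard's integral condition (see Plastock [14], and Pourciau [15] for nonsmooth mappings) bounds the norm of the inverse Jacobian matrix. We borrow the divergent integral from that condition, but (1.2) bounds only one entry of the inverse, and only from above.

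Section 3 contains the basic argument, which uses no derivatives and weakens the hypotheses of [12, Theorem 3.1]. Theorem 1.5 and a sharp form of Cottle's condition are proved in Section 4. Section 5 treats other choices of the index $i$, and the examples are collected in Section 6.

## 2. Preliminaries

For $S\subset N$, let $\mathbf R^S$ be the subspace of vectors vanishing outside $S$, let $\mathbf R^S_+=\mathbf R^S\cap\mathbf R^n_+$, and let $x^S$ be the projection of $x$ on $\mathbf R^S$. We write $e=(1,\dots,1)$ and $e^j$ for the $j$-th unit vector. The inequality $x>0$ means that all coordinates are positive. Differentiability is meant in Fréchet's sense, relative to the orthant, and the derivative need not be continuous.

As in [12], the *principal subfunction* $f_S:\mathbf R^S_+\to\mathbf R^S$ is $f_S(x)=f(x)^S$, and the *extension* of $f$ is

$$F(z)=f(z^+)+z^-\qquad(z\in\mathbf R^n),$$

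where $z_i^+=\max(z_i,0)$ and $z^-=z-z^+$. The extension of $f_S$ is denoted by $F_S$. We call the CP of $f$ *completely GUS* if the CP of every $f_S$, including $f_N=f$, is GUS.

A mapping is *univalent* if it is one-to-one, and *norm-coercive* if preimages of bounded sets are bounded. By invariance of domain, a continuous univalent mapping from an open subset of $\mathbf R^n$ into $\mathbf R^n$ is a homeomorphism onto an open set.

**Theorem 2.1** ([12, Theorem 2.1]). *The CP of a continuous $f$ is GUS exactly when $F$ is a homeomorphism of $\mathbf R^n$ onto $\mathbf R^n$.*

In that case $F$, and hence $f$, is norm-coercive.

**Lemma 2.2.** *If $F$ is locally univalent, so is every $F_S$.*

**Proof.** Fix $w\in\mathbf R^S$. For $v\in\mathbf R^S$ put

$$\iota(v)=v+\bigl(f(w^+)-f(v^+)-e\bigr)^{N\setminus S}.$$

The mapping $\iota$ is continuous and univalent. For $v$ near $w$ the coordinates of $\iota(v)$ outside $S$ are negative, so $F(\iota(v))=F_S(v)+(f(w^+)-e)^{N\setminus S}$. Since $F$ is univalent near $\iota(w)$, it follows that $F_S$ is univalent near $w$. ∎

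A *section* of $F$ over $D\subset\mathbf R^n$ is a continuous $g:D\to\mathbf R^n$ with $F(g(y))=y$. The next lemma is the classical continuation of an inverse along rays (compare [3, 14]). A proof is included in the Appendix.

**Lemma 2.3.** *Let $F$ be locally univalent with $F(0)=0$. Two sections over a connected set coincide if they agree at one point. Moreover, there are an open set $\Omega$, star-shaped about $0$, and a section $g$ over $\Omega$ with $g(0)=0$, such that:*

(i) *If the segment $[0,y]$ carries a section vanishing at $0$, then $y\in\Omega$.*

(ii) *If $ty\in\Omega$ for $0\le t<1$ and the points $g(ty)$ form a bounded set, then $y\in\Omega$.*

(iii) *If $\Omega=\mathbf R^n$, then $F$ is a homeomorphism of $\mathbf R^n$ onto $\mathbf R^n$.*

## 3. A characterization for the continuous case

Theorem 3.1 of [12] assumes that all principal subfunctions are norm-coercive, together with two conditions amounting to global univalence of $F$. We replace global univalence by local univalence, and coercivity by the following property.

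**Definition 3.1.** A continuous $\varphi:\mathbf R^m_+\to\mathbf R^m$ has the *ascent property* if for every $r>0$ there are a continuous $V:\mathbf R^m_+\to\mathbf R$ and a number $R$ such that, with $E=\{x\ge0:\|\varphi(x)\|\le r\}$:

(A1) The set $\{x\in E:V(x)\le c\}$ is bounded for every $c$.

(A2) Every $x\in E$ with $x>0$ and $\|x\|>R$ is a limit of points $x'$ satisfying $\varphi(x')\le\varphi(x)$ and $V(x')>V(x)$.

A norm-coercive mapping has this property with $V=0$, because $E$ is bounded. The property is unaffected by adding a constant to $\varphi$.

Auxiliary coercive functions and conditions of Palais–Smale type are established tools in global inversion [3, 7]. The particular feature of (A2) is that it asks for just one way of increasing $V$ without increasing any component of $\varphi$.

**Theorem 3.2.** *Let $f:\mathbf R^n_+\to\mathbf R^n$ be continuous. The CP of $f$ is completely GUS if and only if:*

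(i) *$F$ is locally univalent.*

(ii) *Every principal subfunction of $f$ has the ascent property.*

**Proof.** Necessity follows from Theorem 2.1, which makes $F$ univalent and every $f_S$ norm-coercive.

For sufficiency we may assume $f(0)=0$. Then $F$ and all $F_S$ are the identity on nonpositive vectors. For $r>0$ put

$$X(r)=\{x\in\mathbf R^n_+: f_k(x)\le r\text{ for every }k\text{ with }x_k>0\}.$$

We prove by induction on $n$ that *$F$ is a homeomorphism onto $\mathbf R^n$ and every $X(r)$ is bounded*. For $n=0$ there is nothing to prove. By Lemma 2.2 the hypotheses pass to principal subfunctions, so we may assume both assertions for all $f_S$ with $S\ne N$. Take $\Omega$ and $g$ from Lemma 2.3, and fix $r>0$.

(a) *Sections where one coordinate is very negative.* Let $X_0$ consist of the points of $X(r)$ with at least one zero coordinate. It is the union of the sets $X(r)$ formed for the mappings $f_{N\setminus\{j\}}$, so it is bounded. Choose $M\ge r$ with $\|f(x)\|<M$ on $X_0$, and let

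$$D_j=\{y\in\mathbf R^n: y\le re,\ y_j\le-M\}.$$

For $y\in D_j$ define

$$w=F_{N\setminus\{j\}}^{-1}\bigl(y^{N\setminus\{j\}}\bigr),\qquad \gamma^j(y)=w+\bigl(y_j-f_j(w^+)\bigr)e^j .$$

If $w_k>0$, then $f_k(w^+)=y_k\le r$. Hence $w^+\in X_0$, and therefore $y_j-f_j(w^+)<0$. It follows that $F(\gamma^j(y))=y$. Thus $\gamma^j$ is a section over $D_j$ whose $j$-th coordinate is negative. Also $\gamma^j(-Me)=-Me$.

(b) *The lower facets of a cube.* For $0\le s\le r$ let $K_s=[-M,s]^n$. By Lemma 2.3, $K_0\subset\Omega$ and $g$ is the identity on $K_0$. Suppose $K_s\subset\Omega$. The sections $g$ and $\gamma^j$ agree at $-Me$, and hence on the whole facet of $K_s$ where $y_j=-M$. Consequently

$$g_j(y)<0\qquad\text{if }y\in K_s\text{ and }y_j=-M.\tag{3.1}$$

(c) *If $K_s\subset\Omega$, then $g$ has a bound on $K_s$ that does not depend on $s$.* Apply Definition 3.1 to $f$, with $M$ in place of $r$, to obtain $E$, $V$ and $R$. Increase $R$ so that $\|x\|\le R$ on $X_0$. The set

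$$Y=\{y\in K_s:g(y)\ge0\}$$

is compact and contains $0$. For $y\in Y$ we have $f(g(y))=y$, so $g(Y)\subset E\cap X(r)$. Let $y^*$ maximize $V\circ g$ on $Y$, and put $x^*=g(y^*)$.

Suppose that $\|x^*\|>R$. Then $x^*\notin X_0$, so $x^*>0$, and (3.1) gives $y^*>-Me$. By (A2) there are points $x'$ arbitrarily near $x^*$ with

$$y'=f(x')\le y^*,\qquad V(x')>V(x^*).$$

If $x'$ is near enough, then $x'>0$ and $y'>-Me$, so $y'\in K_s$. By continuity, both $x'$ and $g(y')$ then lie in a neighbourhood of $x^*$ on which $F$ is univalent. They have the same image, so $g(y')=x'$. Thus $y'\in Y$, contrary to the choice of $y^*$.

Hence $\|x^*\|\le R$. Let $c$ be the maximum of $V$ on $\{x\ge0:\|x\|\le R\}$. We have shown that $g(Y)\subset\{x\in E:V(x)\le c\}$, and this set is bounded by (A1). For $y\in K_s\setminus Y$ we have $g(y)^+\in X_0$. So $g(y)^+$ is bounded on $K_s$ independently of $s$, and the same is true of $g(y)^-=y-f(g(y)^+)$.

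(d) *Continuation.* Let $\sigma$ be the supremum of the $s\in[0,r]$ with $K_s\subset\Omega$. We claim that $K_\sigma\subset\Omega$. This is known if $\sigma=0$. If $\sigma>0$ and $y\in K_\sigma$, then $ty\in K_{t\sigma}\subset\Omega$ for $0\le t<1$. By (c) and Lemma 2.3(ii), $y\in\Omega$.

Since $\Omega$ is open and $K_\sigma$ is compact, we must have $\sigma=r$. In particular $[-r,r]^n\subset\Omega$. As $r$ was arbitrary, $\Omega=\mathbf R^n$, and $F$ is a homeomorphism onto $\mathbf R^n$.

(e) *$X(r)$ is bounded.* Let $x\in X(r)\setminus X_0$. Then $x>0$ and $y=F(x)\le re$. If $y_j\le-M$ for some $j$, then univalence gives $x=\gamma^j(y)$, whose $j$-th coordinate is negative. This is impossible, so $y\in K_r$. Thus $X(r)\subset X_0\cup F^{-1}(K_r)$, a bounded set.

The induction is complete, and Theorem 2.1 gives the conclusion. ∎

**Remark 3.3.** By [12, Remark 3.2] and Theorem 2.1, the hypotheses of [12, Theorem 3.1] hold for every completely GUS problem. The gain in Theorem 3.2 therefore lies in what has to be verified. Global univalence and coercivity are now consequences of conditions which can be read from the derivative, as we show next.

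## 4. On sufficient conditions in the differentiable case

Let $A_S(x)$ be the principal submatrix of the Jacobian matrix whose determinant is $J_S(x)$. Condition (i) of Theorem 1.5 reads

$$J_S(x)>0\qquad(x\in\mathbf R^S_+,\ \emptyset\ne S\subset N).\tag{4.1}$$

**Lemma 4.1.** *If $f$ is differentiable and satisfies (4.1), then $F$ is locally univalent.*

For continuously differentiable mappings this belongs to the local theory of Kojima [8] and Robinson [18]. The Appendix gives a proof that does not need continuity of the derivative.

**Lemma 4.2.** *Let $\varphi:\mathbf R^m_+\to\mathbf R^m$ be differentiable, and univalent near a point $x>0$ at which its Jacobian matrix $A$ is nonsingular. Let $\omega$ be a divergent weight and $I$ a nonempty set of indices, and put*

$$\Phi(t)=\int_0^t\omega,\qquad V(u)=\Phi\Bigl(\max_{k\in I}u_k\Bigr)-2\sum_{k=1}^m\varphi_k(u).\tag{4.2}$$

*Suppose that $i\in I$, that $x_i=\max_{k\in I}x_k$, and that $(A^{-1})_{ij}\le1/\omega(x_i)$ for some $j$. Then $x$ is a limit of points $x'$ with $\varphi(x')\le\varphi(x)$ and $V(x')>V(x)$.*

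**Proof.** By invariance of domain, for small $t>0$ there are points $x(t)$, tending to $x$ as $t\to0$, with $\varphi(x(t))=\varphi(x)-te^j$. Differentiability gives

$$-te^j=A(x(t)-x)+o(\|x(t)-x\|).$$

Since $A$ is nonsingular, $\|x(t)-x\|=O(t)$, and then $x(t)=x-tA^{-1}e^j+o(t)$. As $\Phi$ is increasing,

$$
\begin{aligned}
V(x(t))-V(x)&\ge\Phi(x_i(t))-\Phi(x_i)+2t\\
&=t\bigl(2-\omega(x_i)(A^{-1})_{ij}\bigr)+o(t)\ \ge\ t+o(t).
\end{aligned}
$$

This is positive for small $t$. ∎

We obtain somewhat more than Theorem 1.5. Any one entry in the appropriate row of the inverse matrix may be used, and it needs to be controlled only where $x$ is large and $f_S(x)$ is not.

**Theorem 4.3.** *Let $f$ be differentiable and satisfy (4.1). The CP of $f$ is completely GUS if and only if, for every nonempty $S\subset N$ and every $r>0$, there are a divergent weight $\omega$ and a number $R$ with the following property. Whenever $x\ge0$ has support $S$, $\|f_S(x)\|\le r$ and $\|x\|>R$, there are $i,j\in S$ such that*

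$$x_i=\|x\|,\qquad \bigl(A_S(x)^{-1}\bigr)_{ij}\le\frac1{\omega(\|x\|)}.\tag{4.3}$$

**Proof.** If the CP is completely GUS, then $f_S$ is norm-coercive, and for large $R$ no point has to be tested.

Conversely, Lemmas 4.1 and 2.2 show that $F$ and all $F_S$ are locally univalent. In particular $f_S$ is univalent near each point with support $S$. Given $S$ and $r$, define $V$ by (4.2) with $\varphi=f_S$ and $I=S$. Where $\|f_S(x)\|\le r$ we have $V(x)\ge\Phi(\|x\|)-2nr$. Since $\Phi(t)\to\infty$, this gives (A1). Lemma 4.2 gives (A2), and Theorem 3.2 applies. ∎

**Proof of Theorem 1.5.** By Cramer's rule,

$$\bigl(A_S(x)^{-1}\bigr)_{ii}=J_{S\setminus\{i\}}(x)/J_S(x).\tag{4.4}$$

Since $J_S(x)>0$, inequality (1.2) is the case $j=i$ of (4.3). ∎

**Remark 4.4.** Let $z$ have no zero coordinate, and let $S$ be the support of $z^+$. The matrix $F'(z)$ is block triangular, and $A_S(z^+)^{-1}$ is a block of its inverse. Thus, under (4.1), Hadamard's condition $\|F'(z)^{-1}\|\le1/\omega(\|z\|)$ at such points implies (4.3): take $z^+=x$ and $z^-$ small. The converse fails by Example 6.1.

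Cottle asked whether the upper bound in his condition is needed, and [12, Example 6.6] shows that it cannot simply be omitted. We can now say exactly how fast it may grow.

**Corollary 4.5.** *Let $n\ge2$, and let $\kappa:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. Consider the differentiable mappings $f$ that satisfy, for some $0<\delta<1$,*

$$\delta\le J_S(x)\le\delta^{-1}\kappa(\|x\|)\qquad(x\in\mathbf R^n_+,\ S\subset N).\tag{4.5}$$

*The CP of every such mapping is GUS if and only if $\int_0^\infty dt/\kappa(t)=\infty$.*

**Proof.** If the integral diverges, apply Theorem 1.5 with $\omega=\delta^2/\kappa$. If it converges, Example 6.4 satisfies (4.5) and is not GUS. ∎

For instance, growth of order $\|x\|\log\|x\|$ is admissible, whereas growth of order $\|x\|(\log\|x\|)^{1+\eta}$ is not, for any $\eta>0$.

## 5. Other choices of the index

Remark 3.5 of [12] uses the fixed index $i=\max S$, but imposes the inequality also away from the face $\mathbf R^S_+$. The next theorem contains both that result and Theorem 1.5. In a pair $(S,P)$, the coordinates in $P$ play the role of parameters.

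**Theorem 5.1.** *Let $f$ be differentiable. Let $\mathcal F$ be a family of pairs $(S,P)$ of disjoint subsets of $N$, with $S\neq\emptyset$. Assume that $(N,\emptyset)\in\mathcal F$, and that $(S,P)\in\mathcal F$ implies $(T,P)\in\mathcal F$ for all nonempty $T\subset S$. Suppose that for each $(S,P)\in\mathcal F$ there are a divergent weight $\omega$ and a nonempty $I\subset S$ such that:*

(i) *$J_S>0$ on $\mathbf R_+^{S\cup P}$.*

(ii) *Either $I=S$ or $(S\setminus I,P\cup I)\in\mathcal F$.*

(iii) *For every $x\in\mathbf R_+^{S\cup P}$ whose support contains $S$, there is $i\in I$ with $x_i=\max_{k\in I}x_k$ and $J_S(x)\ge\omega(x_i)J_{S\setminus\{i\}}(x)$.*

*Then the CP of $f$ is completely GUS.*

**Proof.** We show by induction on $|S|$ that, for all $(S,P)\in\mathcal F$ and $u\in\mathbf R^P_+$, the CP of

$$\varphi(w)=f(w+u)^S\qquad(w\in\mathbf R^S_+)$$

is completely GUS. The pair $(N,\emptyset)$ then gives the theorem.

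Condition (i) for the pairs $(T,P)$, $T\subset S$, says that $\varphi$ satisfies (4.1). Its extension is therefore locally univalent. Its proper principal subfunctions are norm-coercive by the induction hypothesis. By Theorem 3.2 it remains to prove the ascent property for $\varphi$ itself.

Define $V$ by (4.2). Condition (A2) follows from (iii), (4.4) and Lemma 4.2. For (A1), let

$$W=\{w\in\mathbf R^S_+:\|\varphi(w)\|\le r,\ V(w)\le c\}.$$

Since $\Phi(t)\to\infty$, the vector $w^I$ is bounded on $W$. If $I=S$, which is always so when $|S|=1$, we are done. Otherwise put $T=S\setminus I$ and $Q=P\cup I$, and define

$$H(z,v)=\bigl(f(z^++v^+)^T+z^-,\ v\bigr)\qquad(z\in\mathbf R^T,\ v\in\mathbf R^Q).$$

By the induction hypothesis for $(T,Q)$ and Theorem 2.1, $H$ is a continuous bijection of $\mathbf R^T\times\mathbf R^Q$. Hence it is a homeomorphism. The points

$$H(w^T,w^I+u)=(\varphi(w)^T,\ w^I+u)\qquad(w\in W)$$

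form a bounded set, so $w^T$ is bounded on $W$ as well. ∎

**Remark 5.2.** The pairs $(S,\emptyset)$, with $I=S$, give Theorem 1.5. The family of all pairs, with $I=\{\max S\}$, gives [12, Remark 3.5]. The pairs in which every element of $S$ precedes every element of $P$, again with $I=\{\max S\}$, give a condition of Fujisawa–Kuh type on the leading minors of each face.

We can also decide which subsystems of (1.1) are sufficient when the indices are fixed in advance and all principal minors are positive. Weights are allowed.

**Theorem 5.3.** *Let $\mathcal E$ be a set of pairs $(S,i)$ with $i\in S\subset N$. For each of them let $\omega_{S,i}$ be a bounded, positive, continuous function on $[0,\infty)$. Consider the differentiable mappings $f$ whose principal minors are positive everywhere and satisfy, for some $\epsilon>0$,*

$$J_S(x)\ge\epsilon\,\omega_{S,i}(x_i)\,J_{S\setminus\{i\}}(x)\qquad(x\in\mathbf R^n_+,\ (S,i)\in\mathcal E).\tag{5.1}$$

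*The CP of every such mapping is GUS if and only if each nonempty $S\subset N$ has an index $i$ with $(S,i)\in\mathcal E$ and $\int_0^\infty\omega_{S,i}=\infty$.*

**Proof.** If each $S$ has such an index $i$, apply Theorem 5.1 to the family of all pairs, with $I=\{i\}$ and $\omega=\epsilon\,\omega_{S,i}$.

Suppose that a nonempty set $T$ has no such index. For $i\in T$ let $\omega_i=\omega_{T,i}$ if $(T,i)\in\mathcal E$, and $\omega_i(t)=\exp(-t)$ otherwise. These functions are bounded and integrable. The mapping of Example 6.3 then has positive principal minors and satisfies (5.1) for small $\epsilon$, but its CP is not GUS. ∎

## 6. Examples

**Example 6.1** (All proper principal minors may change sign). Let $n\ge2$ and

$$f(x)=x+h(x)e,\qquad h(x)=\sum_{j<k}(x_j-x_k)^4 .$$

The Jacobian matrix differs from the identity by a matrix of rank at most one, and

$$J_S(x)=1+\sum_{j\in S}\frac{\partial h}{\partial x_j}=1+4\sum_{j\in S,\ k\notin S}(x_j-x_k)^3 .$$

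Thus $J_S\ge1$ on $\mathbf R^S_+$. If $i\in S$ and $x_i=\|x\|$, then

$$J_S(x)-J_{S\setminus\{i\}}(x)=4\sum_k(x_i-x_k)^3\ge0 .$$

Theorem 1.5 applies with $\omega=1$.

For $\emptyset\ne S\ne N$, however, $J_S(te^S)\to+\infty$ and $J_S(te^{N\setminus S})\to-\infty$ as $t\to\infty$. So (1.1) fails, and no ordering of the coordinates makes the leading principal minors positive. Moreover $J_N=1$, so by (4.4) the inverse Jacobian matrix has an entry of order $t^3$ at $t(2,1,\dots,1)$. Hadamard's condition therefore fails too.

**Example 6.2** (The largest coordinate cannot be left out). Let $n\ge2$ and

$$\theta=\prod_{j\ge2}\frac{x_j}{1+x_j^2},\qquad f_1(x)=\frac{x_1}{1+\theta x_1},\qquad f_j(x)=x_j\quad(j\ge2).$$

The Jacobian matrix is triangular with diagonal $((1+\theta x_1)^{-2},1,\dots,1)$. All principal minors are positive, and $J_S/J_{S\setminus\{i\}}$ is the $i$-th diagonal entry. We have $\theta x_1=0$ on the boundary of the orthant, and $\theta x_1\le1$ if $x_1\le x_j$ for some $j\ge2$. Hence (1.1) holds with $\epsilon=\frac14$, except possibly when $i=1$, $x>0$ and $x_1$ is the strictly largest coordinate.

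For $q=-(2^{n-1},1,\dots,1)$ a solution would have $x_j=1$ for all $j\ge2$. Then $f_1(x)<1/\theta=2^{n-1}$, so no solution exists.

**Example 6.3** (Divergence is needed for every index set). Fix a nonempty $T\subset N$ with $m$ elements. For $i\in T$ let $\omega_i$ be positive, continuous, bounded and integrable on $[0,\infty)$. Define

$$f_i(x)=mx_i-\sum_{k\in N}x_k+\int_0^{x_i}\omega_i\quad(i\in T),\qquad f_i(x)=x_i+\sum_{k\in T}x_k\quad(i\notin T).$$

The Jacobian matrix is $B+D(x)$, where $B$ is constant and $D(x)$ is diagonal, with entries $\omega_i(x_i)$ on $T$ and $0$ elsewhere. For all $v$,

$$v\cdot Bv=\sum_{i,k\in T,\ i<k}(v_i-v_k)^2+\sum_{i\notin T}v_i^2\ge0 .$$

Hence $B+D$ has nonnegative principal minors for every nonnegative diagonal $D$.

The principal submatrix $B_S$ is nonsingular if $S\ne T$. Indeed, suppose $0\ne v\in\mathbf R^S$ and $(Bv)^S=0$. Then $v\cdot Bv=0$, so $v$ equals a constant $c\ne0$ on $T$ and vanishes elsewhere. Thus $T\subset S$, and a row in $S\setminus T$ would give $mc=0$.

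For $i\in S$, the minor of $B+D$ indexed by $S$ is affine in the $i$-th entry of $D$, and its slope is the minor indexed by $S\setminus\{i\}$. It follows that

$$J_S(x)\ge\det B_S>0\quad(S\ne T),\qquad J_T(x)\ge\omega_i(x_i)J_{T\setminus\{i\}}(x)>0\quad(i\in T).$$

All minors are bounded above, so (1.1) holds, with a suitable $\epsilon$, for every $S\ne T$. Nevertheless $\sum_{i\in T}f_i(x)\le\sum_{i\in T}\int_0^\infty\omega_i$, and $f(x)+q\ge0$ is impossible for suitable $q$.

Taking all $\omega_i$ equal shows that the weight in Theorem 1.5 cannot be replaced by a bounded integrable one, even for a single set $S$.

**Example 6.4** (Excessive growth in Cottle's condition). This example is modelled on [12, Example 6.6]. Let $\kappa$ be as in Corollary 4.5, with $\int_0^\infty dt/\kappa(t)<\infty$. Put $K(t)=\int_0^t\kappa$ and $p(t)=\int_0^t1/\kappa$, and define

$$f_1(x)=K(x_1)-K(x_2)+p(x_1),\qquad f_2(x)=K(x_2)-K(x_1)+p(x_2),$$

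with $f_j(x)=x_j$ for $j\ge3$. Write $\kappa_i=\kappa(x_i)$. Every principal minor is one of

$$1,\qquad\kappa_1+\frac1{\kappa_1},\qquad\kappa_2+\frac1{\kappa_2},\qquad\frac{\kappa_1}{\kappa_2}+\frac{\kappa_2}{\kappa_1}+\frac1{\kappa_1\kappa_2}.$$

These lie between $1$ and $3\kappa(\|x\|)$, so (4.5) holds with $\delta=\frac13$. But $f_1+f_2=p(x_1)+p(x_2)$ is bounded, so the CP has no solution when $q_1+q_2$ is sufficiently negative.

## 7. Concluding remarks

The complementarity structure is essential to these results. It supplies (3.1), which allows every component of $f$ to be decreased at the maximizing point. The corresponding statement for equations on the whole space is false. The mapping $(x_1,x_2)\mapsto(\exp x_2,-\exp x_1)$ has positive Jacobian and its inverse Jacobian matrix has zero diagonal, yet it is not onto.

Megiddo and Kojima [12, Section 7] asked for strict inequalities on Jacobians which are sufficient and whose nonstrict forms are necessary. Condition (1.1) does not serve, since a GUS problem can have negative principal minors. Let $\rho$ be the infimum of $J_S(x)/J_{S\setminus\{i\}}(x)$ over all nonzero $x\ge0$, with $S$ the support of $x$, and all $i$ with $x_i=\|x\|$ and $J_{S\setminus\{i\}}(x)>0$. For differentiable $f$, Theorem 1.5 shows that (4.1) together with $\rho>0$ is sufficient for the GUS property. The nonstrict form of (4.1) is necessary by [12, Theorem 4.1], and it implies $\rho\ge0$. In this sense the condition is of the requested kind.

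Two limitations remain. Our criteria yield the complete GUS property, so they do not cover GUS problems with a noncoercive principal subfunction, such as [12, Example 6.4]. Also, where a face Jacobian vanishes, Theorem 3.2 still applies, but local univalence must be established by other means.

## Appendix

**Proof of Lemma 2.3.** The set on which two sections agree is relatively closed by continuity and relatively open by local univalence. This proves the first assertion.

Let $\Omega$ be the union of all open sets, star-shaped about $0$, that carry a section vanishing at $0$. Such sets exist by invariance of domain. The intersection of any two of them is connected, so their sections combine into one section $g$ over $\Omega$.

(i) Let $C$ be the image of $[0,y]$ under the given section. It is compact, and $F$ is univalent on it. Then $F$ is univalent on some open $U\supset C$. Otherwise there would be points $u^k\ne v^k$ approaching $C$ with $F(u^k)=F(v^k)$. Along a subsequence they would converge to the same point of $C$, contradicting local univalence. The open set $F(U)$ contains a convex open neighbourhood of $[0,y]$, over which $(F|_U)^{-1}$ is a section vanishing at $0$. So $y\in\Omega$.

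(ii) Choose $t_k\uparrow1$ such that $g(t_ky)$ converges, say to $z$. Then $F(z)=y$. Let $h$ be a local inverse of $F$, defined on a ball about $y$, with $h(y)=z$. For large $k$ we have $g(t_ky)=h(t_ky)$, and hence $g(ty)=h(ty)$ for $t_k\le t<1$. Thus $g$ extends to a section over $[0,y]$, and (i) applies.

(iii) The set $g(\mathbf R^n)$ is open by invariance of domain. It is also closed, being equal to $\{z:g(F(z))=z\}$. Hence it is all of $\mathbf R^n$, and $g=F^{-1}$. ∎

**Proof of Lemma 4.1.** We adapt the degree argument used for everywhere differentiable mappings (see [16]). Fix $z$, and let $A$ be the Jacobian matrix of $f$ at $x=z^+$. Put

$$P=\{i:z_i>0\},\qquad Z=\{i:z_i=0\},\qquad\pi(h)=h^P+(h^Z)^+ .$$

For small $h$ we have $(z+h)^+=x+\pi(h)$, and therefore

$$F(z+h)-F(z)=L(h)+o(\|h\|),\qquad L(h)=A\pi(h)+h-\pi(h).\tag{A.1}$$

The mapping $L$ is continuous, positively homogeneous and piecewise linear. The determinants of its pieces are the numbers $J_T(x)$ with $P\subset T\subset P\cup Z$. They are positive by (4.1), because $x\in\mathbf R^T_+$.

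(a) *$L$ is a bijection.* In the equation $L(h)=y$, the rows in $P$ determine $h^P$ from $h^Z$. Substitution in the rows in $Z$ gives, in block notation,

$$C(h^Z)^++(h^Z)^-=y^Z-A_{ZP}A_{PP}^{-1}y^P,\qquad C=A_{ZZ}-A_{ZP}A_{PP}^{-1}A_{PZ},$$

where empty blocks are omitted. The principal minors of $C$ are $J_{P\cup U}(x)/J_P(x)>0$, for $U\subset Z$. By Theorems 1.3 and 2.1 there is exactly one solution $h^Z$. The remaining rows then determine the remaining coordinates of $h$.

(b) *The local degree is $1$.* By (a) and homogeneity, $\|L(h)\|\ge c\|h\|$ for some $c>0$. The degree of $L$ at $0$, on any ball about the origin, is $1$. To see this, compute it at the image of a small vector interior to one of the pieces. By (A.1) and homotopy invariance, $z$ is isolated in $F^{-1}(F(z))$ and $F$ has local degree $1$ at $z$. This holds for every $z\in\mathbf R^n$.

(c) *Counting preimages.* Choose an open ball $B$ about $z$ whose closure contains no other point of $F^{-1}(F(z))$. For all $y$ in some open neighbourhood $W$ of $F(z)$ we have $y\notin F(\partial B)$ and $\deg(F,B,y)=1$. The preimages of $y$ in $B$ form a compact discrete set, so there are finitely many. By (b) each contributes $1$ to the degree, so there is exactly one. Thus $F$ is univalent on $B\cap F^{-1}(W)$. ∎
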